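\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OBJ}{\operatorname{OBJ}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\topk}{{\max}^{(k)}}

\title{Short Proofs of the Guarantees for Merging\\ Ads and Organic Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An e-commerce platform fills $k$ slots from $n>k$ items with independent bids, and may show each item as an ad or as an organic result, but not as both. An, Li, Qi and Zhang proposed two truthful mechanisms for this problem, G-FIX and G-CHANGE. We give short proofs of their performance guarantees, most of them in stronger form. We work with non-negative ad contributions, as the original analysis does implicitly; withholding ads of negative contribution reduces any instance to this case. First, G-FIX is $k/n$-approximate, which improves $(4/5)^3$ to $2/3$ for three items and two slots. Second, for identically distributed ad contributions it is $(1-k/n)$-approximate. Third, G-CHANGE is optimal whenever $n=k+1$, and not only for three items and two slots. The first two results follow by averaging, and the third by a Pandora's box argument that we give in full. None of the proofs needs a description of the optimal mechanism.
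\end{abstract}

\section{Introduction}

A product can reach the results page of an e-commerce platform in two ways. It can win an advertising auction, or the platform can recommend it for free. The platform cares about both revenue and user experience, and it does not want to list a product twice. These goals interact with incentives: a seller who could obtain a free listing by lowering her bid would do so. Whether an item is shown organically must therefore be decided without looking at its own bid. This property, identified by \citet{Li24}, is called \emph{form stability}.

\citet{An25} study the problem with $n$ items and $k$ slots, and introduce the generalized fix (G-FIX) and generalized change (G-CHANGE) mechanisms. Their main result is a set of guarantees for these mechanisms, stated as their Theorems 2--6. For three items and two slots, G-FIX is $(4/5)^3$-approximate and G-CHANGE is optimal. For identical distributions and $n\ge 2k$, G-FIX is $\binom{n-k}{k}/\binom nk$-approximate, and hence nearly optimal for large $n$. In general, G-CHANGE is $1/2$-approximate.

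Most of their work goes into the case of three items. They determine how an optimal mechanism responds to the change of one bid, and deduce an order among its organic items. For G-FIX they then split the ratio into three factors. Each factor is bounded by an inequality of \citet{Li24}, after a case analysis of two auxiliary functions. For identical distributions they compute the laws of order statistics and compare binomial tails. This leaves two questions: 1.~Is the structure of the optimal mechanism needed at all? 2.~Can the ratios be obtained without analyzing distributions?

\subsection{Main Contribution}

We show that both steps can be dropped, because form stability bounds the optimum one item at a time. Throughout, $n>k\ge1$, bids are independent, and ads of negative contribution are withheld. The last convention changes nothing for the non-negative contributions with which \citet{An25} compute. Without it, their Theorems 2, 5 and 6 would fail for signed contributions (Appendix~\ref{app:sign}).

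\begin{itemize}
\item \textbf{G-FIX mechanism.} G-FIX is $k/n$-approximate (Theorem~\ref{thm:fix}). For three items and two slots this gives $2/3>(4/5)^3$. The longest proof of \citet{An25} is thus replaced by Lemma~\ref{lem:sum} and one chain of inequalities. For identically distributed ad contributions, deleting $k$ random ads gives the ratio $1-k/n$ (Theorem~\ref{thm:iid}). This implies their Theorems 3 and 4, and lowers the number of items that suffices for ratio $1-\epsilon$ from $k^2/\epsilon+k$ to $k/\epsilon$.

\item \textbf{G-CHANGE mechanism.} G-CHANGE is optimal whenever $n=k+1$, and the optimal value then has a closed form (Theorem~\ref{thm:change}). The case $k=2$ is their Theorem 5. Their proof of the general ratio $1/2$ is already short. We include it for completeness (Theorem~\ref{thm:half}) and claim no simplification there.
\end{itemize}

We start from the same optimization problem as \citet{An25}, and use no outside result in analyzing it.

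\subsection{Related Works}

The model, form stability, and the reduction to virtual values in the manner of \citet{M81} are due to \citet{Li24}, who treat a single slot. We follow the account in \citet{An25}, which is the closest work and contains the only earlier proofs of the multi-slot guarantees that we know of. The benchmark and the choice of organic items in Theorem~\ref{thm:iid} are also theirs. Only the comparison between the two is different here.

The idea behind Theorem~\ref{thm:change} comes from costly search. \citet{W79} solved the Pandora's box problem by an index rule. \citet{KWW16} reproved its optimality by absorbing each inspection cost into a capped value, using that the decision to open a box is independent of its content. \citet{SD24} present the cost-minimizing version under the name \emph{surrogate prices}. Our Lemma~\ref{lem:index} adapts the argument of \citet{KWW16}, and the stopping rule in Theorem~\ref{thm:change} is Weitzman's. What we add is the translation: form stability supplies the independence, and for $n=k+1$ the platform is searching for the cheapest item to leave out. In the same literature, the committing policies of \citet{BK19} fix the role of each box in advance, much as G-FIX fixes the form of each item.

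\section{Model and Preliminaries}\label{sec:model}

\subsection{Merging Mechanism}

The owner of item $i\in[n]$ has a private value $b_i$ per click. The values are independent, and $b_i$ has distribution $F_i$ with density $f_i$ on $[0,B_i]$. Each $F_i$ is regular, meaning that $\phi_i(b)=b-(1-F_i(b))/f_i(b)$ is non-decreasing. The ad and organic forms of item $i$ have click-through rates $\alpha_i^A<\alpha_i^O$ and user experience values $0\le\gamma_i^A\le\gamma_i^O$.

Given the bids $\boldsymbol b$, a mechanism chooses indicators $x_i(\boldsymbol b)$ and $y_i(\boldsymbol b)$ for showing item $i$ as an ad and as an organic result, respectively. Only clicks on ads are charged. The mechanism must be incentive compatible (IC) and individually rational (IR), and its objective is the expected sum of revenue and user experience.

\subsection{Characterization of IC, IR, and Feasibility}

The guarantees of \citet{An25} concern the following program, in which $a_i=\alpha_i^A\phi_i(b_i)+\gamma_i^A$ and $o_i=\gamma_i^O$ are the \emph{contributions} of the two forms of item $i$.

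\begin{definition}[Merging Problem]
Maximize
\[
\OBJ(x,y)=\E\Big[\sum_{i=1}^n (a_ix_i+o_iy_i)\Big]
\]
over allocation rules $x(\boldsymbol b),y(\boldsymbol b)\in\{0,1\}^n$ that satisfy:
\begin{itemize}
\item[\textup{(F)}] Feasibility: $\sum_i(x_i+y_i)\le k$, and $x_i+y_i\le1$ for every $i$.
\item[\textup{(S)}] Form stability: $y_i$ does not depend on $b_i$.
\item[\textup{(M)}] Monotonicity: $x_i$ is non-decreasing in $b_i$.
\end{itemize}
We write $\OPT$ for the supremum, and call a mechanism $\tau$-approximate if its objective is at least $\tau\cdot\OPT$.
\end{definition}

To recall where the program comes from, fix the other bids $\boldsymbol b_{-i}$. An organic display is free and brings the most clicks. So if one bid obtains it, IC forces every positive bid to obtain it. If no bid obtains it, the owner faces an ordinary auction for her ad. By \citet{M81}, $x_i$ is then monotone and her expected payment is $\E_{b_i}[\alpha_i^A\phi_i(b_i)x_i]$. Conversely, charging critical bids makes any rule satisfying (S) and (M) both IC and IR.

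\paragraph{Conventions.} Withholding every selected ad with $a_i<0$ preserves (F), (S) and (M), and replaces $a_i$ by $\max\{a_i,0\}$ in the objective. Hence this replacement does not change $\OPT$. We make it from now on: mechanisms are run on the truncated contributions, and a selected ad is withheld if its original contribution is negative. Thus
\begin{center}
\emph{the $a_i\ge0$ are bounded and independent, and the $o_i\ge0$ are constants.}
\end{center}
Ties in rankings are broken by a fixed priority on items. For a finite list $L$, we write $\topk L$ for the sum of its $k$ largest entries.

\section{Form Stability and the Optimal Objective}

This section derives two upper bounds on $\OPT$ from (F) and (S). Both use the numbers
\[
m_i=\max\{o_i,\E[a_i]\}.
\]
The first bound is all that G-FIX needs in the case of three items.

\begin{lemma}\label{lem:sum}
$\OPT\le\sum_{i=1}^n m_i$.
\end{lemma}

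\begin{proof}
Fix an item $i$ and condition on $\boldsymbol b_{-i}$. By (S), this determines $y_i$. If $y_i=1$, the item contributes $o_i$. If $y_i=0$, it contributes at most $a_i$, whose conditional mean is $\E[a_i]$ by independence. So its expected contribution is at most $m_i$.
\end{proof}

The second bound is used only for G-CHANGE. Choose an \emph{index} $\sigma_i\ge0$ such that
\[
\kappa_i=\max\{a_i,\sigma_i\}\qquad\text{has mean}\qquad \E[\kappa_i]=m_i .
\]
If $o_i\le\E[a_i]$, we take $\sigma_i=0$. Otherwise $\sigma_i$ exists because $\E[\max\{a_i,\sigma\}]$ is continuous in $\sigma$, equals $\E[a_i]$ at $0$, and tends to infinity. Note that $\sigma_i>0$ implies $\E[\kappa_i]=o_i$.

\begin{lemma}\label{lem:index}
Every rule satisfying \textup{(F)} and \textup{(S)} has objective at most $\E[\topk\{\kappa_1,\dots,\kappa_n\}]$. Equality holds if, at every bid profile,
\begin{enumerate}
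\item each item $i$ selected in organic form has $\sigma_i>0$;
\item each item $i$ selected in ad form has $a_i\ge\sigma_i$;
\item the selected items are $k$ items with the largest $\kappa_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (S), $y_i$ is independent of $\kappa_i$, so $\E[o_iy_i]\le\E[\kappa_i]\,\E[y_i]=\E[\kappa_iy_i]$. Therefore
\[
\OBJ(x,y)\le\E\Big[\sum_i(a_ix_i+\kappa_iy_i)\Big]
\le\E\Big[\sum_i\kappa_i(x_i+y_i)\Big]
\le\E\big[\topk\{\kappa_1,\dots,\kappa_n\}\big].
\]
Under condition 1, each item has $\E[\kappa_i]=o_i$ or $y_i\equiv0$, so the first inequality is tight. Conditions 2 and 3 make the second and third inequalities tight.
\end{proof}

\section{Generalized Fix Mechanism}

G-FIX assigns a form to every item before seeing the bids.

\begin{definition}[G-FIX Mechanism; \citealp{An25}]
For $I\subseteq[n]$, let $L_I$ be the list consisting of $o_i$ for $i\in I$ and $a_i$ for $i\notin I$. The mechanism $\M_I^F$ selects the $k$ largest entries of $L_I$ in the corresponding forms, so that $\OBJ(\M_I^F)=\E[\topk L_I]$. The G-FIX mechanism $\M^F$ is the best $\M_I^F$ with $|I|\le k$.
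\end{definition}

This rule is feasible, ignores the bids of the items in $I$, and ranks the other items monotonically. Hence it satisfies (F), (S) and (M). We first allow arbitrary distributions.

\begin{theorem}\label{thm:fix}
With $n$ items and $k$ slots, $\M^F$ is $k/n$-approximate. In particular, with $3$ items and $2$ slots its ratio is at least $2/3>(4/5)^3$.
\end{theorem}

\begin{proof}
Let $T$ consist of $k$ items with the largest $m_i$, and let $I=\{i\in T: o_i\ge\E[a_i]\}$. The $k$ largest entries of $L_I$ sum to at least as much as the $k$ entries indexed by $T$. By Lemma~\ref{lem:sum},
\[
\OBJ(\M^F)\ge\sum_{i\in I}o_i+\sum_{i\in T\setminus I}\E[a_i]
=\sum_{i\in T}m_i\ge\frac kn\sum_{i=1}^n m_i\ge\frac kn\,\OPT.\qedhere
\]
\end{proof}

We next turn to identical distributions. As in the proof of Theorem 3 of \citet{An25}, this hypothesis means that the contributions $a_i$ have a common law.

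\begin{theorem}\label{thm:iid}
If $a_1,\dots,a_n$ are identically distributed, then $\M^F$ is $(1-k/n)$-approximate. In particular, it is then $\binom{n-k}{k}/\binom nk$-approximate for $n\ge2k$, and $(1-\epsilon)$-approximate for $0<\epsilon<1$ and $n\ge k/\epsilon$.
\end{theorem}

\begin{proof}
Label the items so that $o_1\ge\dots\ge o_n$, and let $\Lambda=(o_1,\dots,o_k,a_1,\dots,a_n)$. By (F), $\OPT\le\E[\topk\Lambda]$.

Delete from $\Lambda$ a uniformly random set of $k$ ad entries, chosen independently of the bids, and call the remaining list $\Lambda'$. It consists of $o_1,\dots,o_k$ and $n-k$ independent copies of $a_1$, just as $L_{[k]}$ does. Given the bids, each of the $k$ largest entries of $\Lambda$ survives with probability at least $1-k/n$. Since all entries are non-negative,
\[
\OBJ(\M^F)\ge\E[\topk L_{[k]}]=\E[\topk\Lambda']
\ge\Big(1-\frac kn\Big)\E[\topk\Lambda]\ge\Big(1-\frac kn\Big)\OPT.
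\]
Finally, for $n\ge2k$ the product $\binom{n-k}{k}/\binom nk=\prod_{j=0}^{k-1}\frac{n-k-j}{n-j}$ is at most its first factor, $1-k/n$.
\end{proof}

\section{Generalized Change Mechanism}\label{sec:change}

G-CHANGE takes an ordered set $I$ of $k$ items and lets the bids decide how long a prefix of $I$ is shown organically. Relabel the items so that $I=(1,\dots,k)$. For $0\le t\le k$, let \emph{page $t$} consist of the organic forms of $1,\dots,t$ and the $k-t$ best ads among $t+1,\dots,n$. Its value is
\[
Q_t=o_1+\dots+o_t+{\max}^{(k-t)}\{a_{t+1},\dots,a_n\}.
\]
A \emph{stopping rule} has, for each $t\in[k]$, a test that depends only on $a_{t+1},\dots,a_n$. It selects page $s$, where $s$ is the largest $t$ whose test passes, and $s=0$ if none passes. Every stopping rule satisfies (F). It also satisfies (S), because item $i$ is organic exactly when some test $t\ge i$ passes, and these tests do not involve $a_i$.

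\begin{definition}[G-CHANGE Mechanism; \citealp{An25}]
Put $V_0=Q_0$ and, for $t\in[k]$,
\[
C_t=\E_{a_t}[V_{t-1}],\qquad V_t=\max\{Q_t,C_t\}.
\]
These are functions of $a_{t+1},\dots,a_n$. The mechanism $\M_I^C$ is the stopping rule whose test $t$ is $Q_t\ge C_t$. The G-CHANGE mechanism $\M^C$ is the best $\M_I^C$ over all ordered sets $I$ of size $k$.
\end{definition}

In the notation of \citet{An25}, $Q_t=o_{i_t}+R_t$ and $C_t=w^{\boldsymbol a}_{i_t}+R_t$, so this is their test $o_{i_t}\ge w^{\boldsymbol a}_{i_t}$. Condition (M) is checked in Appendix~\ref{app:mono}. The recursion is ordinary backward induction, which gives the following lemma.

\begin{lemma}\label{lem:stop}
$\OBJ(\M_I^C)\ge\E[Q_s]$ for every stopping rule $s$ with the same ordered set $I$.
\end{lemma}

\begin{proof}
Let $s_t$ be the page selected when only tests $1,\dots,t$ are used. We show that
\[
\E[Q_{s_t}\mid a_{t+1},\dots,a_n]\le V_t,
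\]
with equality for $\M_I^C$. For $t=0$ both sides are $Q_0$. For $t\ge1$, the left side is $Q_t$ if test $t$ passes. Otherwise $s_t=s_{t-1}$, and by induction the left side is at most $C_t$, with equality for $\M_I^C$. The test of $\M_I^C$ picks the larger of $Q_t$ and $C_t$, which completes the induction. Now take $t=k$ and average.
\end{proof}

To prove optimality, it is now enough to find one stopping rule that meets the three conditions of Lemma~\ref{lem:index}. When $n=k+1$, each page omits a single item, and we look for that item with Weitzman's rule.

\begin{theorem}\label{thm:change}
If $n=k+1$, then
\[
\OBJ(\M^C)=\OPT=\E\big[\topk\{\kappa_1,\dots,\kappa_n\}\big].
\]
In particular, $\M^C$ is optimal with $3$ items and $2$ slots.
\end{theorem}

\begin{proof}
Label the items so that $\sigma_1\ge\dots\ge\sigma_n$, take $I=(1,\dots,k)$, and let test $t$ be
\[
\min_{j>t}a_j<\sigma_t .
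\]
The selected page $s$ omits exactly one item $d>s$, and $a_d=\min_{j>s}a_j$. We check the conditions of Lemma~\ref{lem:index}.
\begin{enumerate}
\item If item $i$ is organic, then $i\le s$ and test $s$ passed. So $\sigma_i\ge\sigma_s>a_d\ge0$.
\item Every $j>s+1$ has $a_j\ge\sigma_{s+1}$, because test $s+1$ failed (if $s=k$, there is no such $j$). So at most one of $a_{s+1},\dots,a_n$ is below $\sigma_{s+1}$, and if one is, it is the omitted one. Hence every selected ad $j$ has $a_j\ge\sigma_{s+1}\ge\sigma_j$.
\item By the two previous points, $\sigma_i$ for an organic item and $a_j$ for a selected ad are both at least $\max\{a_d,\sigma_{s+1}\}\ge\kappa_d$. So the omitted item has the smallest $\kappa$.
\end{enumerate}
Lemmas~\ref{lem:stop} and~\ref{lem:index} now give
\[
\OPT\ge\OBJ(\M^C)\ge\E[Q_s]=\E\big[\topk\{\kappa_1,\dots,\kappa_n\}\big]\ge\OPT.\qedhere
\]
\end{proof}

The order among organic items, from which \citet{An25} start, appears here as a consequence. For $n=k+1$, \emph{some} optimal mechanism, namely $\M_I^C$, has $y_1\ge\dots\ge y_n=0$ with $y_i$ depending only on $a_{i+1},\dots,a_n$.

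The remaining guarantee follows by the original argument.

\begin{theorem}[\citealp{An25}]\label{thm:half}
With $n$ items and $k$ slots, $\M^C$ is $1/2$-approximate.
\end{theorem}

\begin{proof}
Label the items so that $o_1\ge\dots\ge o_n$, and take $I=(1,\dots,k)$. In any feasible allocation, the organic items contribute at most $Q_k$ and the ads at most $Q_0$. Applying Lemma~\ref{lem:stop} to the constant rules $s=k$ and $s=0$ gives $\OPT\le\E[Q_k]+\E[Q_0]\le2\OBJ(\M^C)$.
\end{proof}

\section{Conclusion}

For independent bids, with negative ads withheld, the guarantees of G-FIX and G-CHANGE follow without any structural study of the optimum. Averaging gives G-FIX the ratio $k/n$, and the ratio $1-k/n$ for identically distributed contributions. An index rule shows that G-CHANGE is optimal for $n=k+1$. We do not claim that the approximation ratios are tight. Two questions that these arguments leave open are the exact worst-case ratio of G-FIX and the form of an optimal mechanism for $n\ge k+2$.

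\begin{thebibliography}{9}

\bibitem[An et~al.(2025)]{An25}
N.~An, W.~Li, Q.~Qi, and L.~Zhang. 2025.
Merging mechanisms for ads and organic items in e-commerce platforms.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}. Full version: arXiv:2511.22925.

\bibitem[Beyhaghi and Kleinberg(2019)]{BK19}
H.~Beyhaghi and R.~Kleinberg. 2019.
Pandora's problem with nonobligatory inspection.
In \emph{Proceedings of the ACM Conference on Economics and Computation}. arXiv:1905.01428.

\bibitem[Kleinberg et~al.(2016)]{KWW16}
R.~Kleinberg, B.~Waggoner, and E.~G. Weyl. 2016.
Descending price optimally coordinates search.
In \emph{Proceedings of the ACM Conference on Economics and Computation}. arXiv:1603.07682.

\bibitem[Li et~al.(2024)]{Li24}
N.~Li, Y.~Ma, Y.~Zhao, Q.~Wang, Z.~Zhang, C.~Yu, J.~Xu, B.~Zheng, and X.~Deng. 2024.
Ad vs organic: Revisiting incentive compatible mechanism design in e-commerce platforms.
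In \emph{Proceedings of the ACM Web Conference}.

\bibitem[Myerson(1981)]{M81}
R.~B. Myerson. 1981.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73.

\bibitem[Scully and Doval(2024)]{SD24}
Z.~Scully and L.~Doval. 2024.
Local hedging approximately solves Pandora's box problems with nonobligatory inspection.
arXiv:2410.19011.

\bibitem[Weitzman(1979)]{W79}
M.~L. Weitzman. 1979.
Optimal search for the best alternative.
\emph{Econometrica}, 47(3):641--654.

\end{thebibliography}

\appendix

\section{Missing Details in Section~\ref{sec:model}: Negative Contributions}\label{app:sign}

The objective formulas of \citet{An25} always count $k$ entries, and their proofs treat the $a_i$ as non-negative. For example, the proof of their Claim 1 evaluates $\E[{\max}^{(2)}\{o_1,a_2,0\}]$ as $o_1+\E[a_2]$. The following instance shows that, when signed contributions are allowed, a rule that fills every slot cannot achieve the stated guarantees.

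Take $n=3$, $k=2$, all user experience values zero, and a common ad click-through rate, which we use as the unit. Fix $B>1$. Let $\Pr[b_i>t]=1/(1+t)$ for $0\le t\le B$, and spread the remaining mass uniformly on $[B,B+1]$. The untruncated contribution $a_i=\phi_i(b_i)$ equals $-1$ below $B$ and $2b_i-B-1$ above it. So the distribution is regular, $a_i\ge-1$, $\E[a_i]=0$, and $\E[\max\{a_i,0\}]=B/(B+1)$.

Consider a rule that satisfies (F) and (S) and always fills both slots. If $d$ denotes the omitted item, its objective is
\[
\sum_{i=1}^3\E[(1-y_i)a_i]-\E[a_d]=-\E[a_d]\le1 .
\]
On the other hand, showing the positive ads, up to two of them in a fixed priority order, gives
\[
\OPT\ge\frac{3B}{B+1}\Big(1-\frac1{(B+1)^2}\Big),
\]
which tends to $3$ as $B\to\infty$. For large $B$, every rule of the first kind therefore has ratio below $1/2$.

\section{Missing Proof in Section~\ref{sec:change}: Monotonicity of G-CHANGE}\label{app:mono}

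We verify that $\M_I^C$ satisfies (M), using two observations. First, passing from page $t$ to page $t-1$ adds one ad slot and one ad candidate. So an ad on page $t$ is on all pages of smaller number. Second, each $Q_t$ is non-decreasing in every $a_j$, and hence so are all $V_t$ and $C_t$.

Suppose that the selected page $s$ contains ad $j$, and that after $a_j$ is raised the selected page $s'$ does not. Ad $j$ is still on page $s$ after the raise, so the first observation gives $s'>s$. Since ad $j$ is absent from page $s'$ after the raise, it was also absent before, and $Q_{s'}$ is unchanged. By the second observation, $C_{s'}$ has not decreased. Test $s'$ passes after the raise, so it also passed before. This contradicts the maximality of $s$. \qed

\end{document}
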